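# An Iterative Algorithm for Quadratic Minimization and Affine Variational Inequalities without Strong Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded linear operators $A$ on a real Hilbert space for which the algorithm of Liu, Gu, and Su converges strongly whenever the associated variational inequality over the fixed points of a nonexpansive mapping has a unique solution. Among the parameters allowed by these authors, some choice achieves this, for all data and from every starting index, if and only if $A+A^*$ is positive semidefinite and Fredholm and $A$ has no nonzero imaginary eigenvalue. Every choice achieves it if and only if, in addition, $\ker(A+A^*)=\ker A$. For slowly decreasing steps we give an explicit bound above which a constant relaxation parameter suffices. When the two kernels differ, this bound is sharp if $A$ is complex linear or if its compression to $\ker(A+A^*)$ vanishes.

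## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space, $T:H\to H$ a nonexpansive mapping with fixed point set $C=F(T)\neq\emptyset$, $A$ a bounded linear operator, and $u\in H$. If $A$ is self-adjoint and positive semidefinite, the problem
$$\min_{x\in C}\ \tfrac12\langle Ax,x\rangle-\langle x,u\rangle \tag{1.1}$$
amounts to finding $x^*\in C$ with
$$\langle Ax^*-u,x-x^*\rangle\ge0,\quad \forall x\in C. \tag{1.2}$$
We consider (1.2) for general $A$ and denote its solution set by $S$.

Suppose first that $A$ is strongly positive, that is, $\langle Ax,x\rangle\ge\gamma\|x\|^2$ with $\gamma>0$. Liu, Gu, and Su [1] proved that the algorithm
$$y_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=(I-\alpha_nA)y_n+\alpha_nu \tag{1.3}$$
converges strongly to the solution if $0<a\le\beta_n\le b<1$, $\alpha_n\in(0,1)$, and
$$\lim_{n\to\infty}\alpha_n=0, \tag{$C_1$}$$
$$\sum_n\alpha_n=\infty. \tag{$C_2$}$$
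We call such parameters *admissible*. The case $\beta_n=0$ had been treated by Xu [2] and by Marino and Xu [3] under one of the further conditions
$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty, \tag{$C_3$}$$
$$\lim_{n\to\infty}\alpha_n/\alpha_{n+1}=1. \tag{$C_4$}$$
See also Yamada [4] for strongly monotone nonlinear operators, and Suzuki [5] for $A=I$ with relaxation.

Without strong monotonicity, the closest result is that of Ogura and Yamada [6]; see also [7]. It assumes finite dimension, a bounded set $C$, square summable steps, and paramonotonicity, which for a monotone linear operator means $\ker(A+A^*)=\ker A$. Convergence to a bounded solution set is also known for finite-dimensional convex bilevel minimization [8, 9]. In Hilbert spaces, weak or ergodic convergence is obtained in [10, 11] under summability conditions that link the parameters to the constraint operator.

Our aim is to find exactly what (1.3) requires of $A$. Call admissible parameters *universal for $A$* if, for all $T$ and $u$ such that $S$ is a single point, (1.3) converges strongly to that point from every starting index and every starting point. Put $N=\ker(A+A^*)$. In place of strong positivity we use the condition
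$$\dim N<\infty,\qquad \langle Ax,x\rangle\ge\gamma\,d(x,N)^2\quad\forall x\in H, \tag{H}$$
for some $\gamma>0$. It says that $A+A^*$ is positive semidefinite and Fredholm. Let $c\in[0,1]$ be the least constant such that
$$|\langle Ae,e\rangle|\le c\,\|Ae\|\,\|e\|,\quad\forall e\in N+iN, \tag{1.4}$$
where $A$ and the inner product are extended to the complexification of $H$. Since $A^*=-A$ on $N$, we have $c=0$ exactly when $AN\perp N$.

We prove that universal parameters exist if and only if (H) holds and $A$ has no nonzero imaginary eigenvalue. One may then take a constant $\beta\in(1/(2-c^2),1)$ and steps satisfying
$$\alpha_n\downarrow0,\qquad \alpha_n-\alpha_{n+1}=o(\alpha_n^3), \tag{$C_5$}$$
such as $\alpha_n=(n+2)^{-p}$ with $0<p<1/2$. Condition $(C_5)$ gives $\alpha_{n+1}^{-2}-\alpha_n^{-2}\to0$, so it implies $\sum\alpha_n^2=\infty$ as well as $(C_1)$–$(C_4)$. The operator need not be paramonotone, and nothing beyond nonexpansiveness is asked of $T$. When $c>0$, the projection method $x_{n+1}=P_C(x_n-\alpha_n(Ax_n-u))$ fails on a suitable plane $C\subset N$ for every choice of steps, so convergence is due to the relaxation in (1.3).

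Several tools come from elsewhere. The step-dependent norm in Lemma 1.4 resembles the metrics used for primal-dual methods [12] and in hypocoercivity [13]. The factorization in Lemma 1.3 is from Rantzer's proof of the Kalman–Yakubovich–Popov lemma [14]. Lemma 1.5 uses the compactness property of Legendre forms [15], and Theorem 2.2 uses LaSalle's invariance argument. An estimate of the type $\|y_{n+1}-y_n\|=o(\alpha_n)$, which we prove in Theorem 2.1, serves as a hypothesis in [16].

Write
$$Gx=Ax-u,\qquad U_\beta=\beta I+(1-\beta)T,\qquad \Psi_{\alpha,\beta}=U_\beta(I-\alpha G).$$
Then (1.3) gives $y_{n+1}=\Psi_{\alpha_n,\beta_{n+1}}y_n$. Any sequence satisfying this recursion from some index on is called an *orbit*. If $\{y_n\}$ is bounded, then $x_{n+1}-y_n\to0$, so it suffices to study orbits.

**Lemma 1.1** (see [17]). *(i) The set $F(T)$ is closed and convex. If $w_k\rightharpoonup w$ and $w_k-Tw_k\to0$, then $w\in F(T)$.*

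*(ii) A nonexpansive self-mapping of a closed ball in a Hilbert space has a fixed point.*

*(iii) For $0<\beta<1$ and $x,x'\in H$,*
$$\|U_\beta x-U_\beta x'\|^2\le\|x-x'\|^2-\frac{\beta}{1-\beta}\|(I-U_\beta)x-(I-U_\beta)x'\|^2 .$$

**Lemma 1.2** (Kirszbraun–Valentine; see [18]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 1.3.** *Assume* (H). *Then $c<1$ if and only if $A$ has no nonzero imaginary eigenvalue. Moreover, there is a bounded self-adjoint operator $X$ such that*
$$\|(A-X)e\|\le c\|Ae\|,\quad\forall e\in N. \tag{1.5}$$

*Proof.* By (H), $\ker A\subset N$, and hence $A^*$ vanishes on $\ker A$. Let $N_0=N\ominus\ker A$, with orthogonal projection $P$. If $N_0=\{0\}$, then $c=0$ and $X=0$ satisfies (1.5). Otherwise $c$ is the maximum of $|\langle Ae,e\rangle|/\|Ae\|$ over the unit sphere of $N_0+iN_0$. Thus $c=1$ exactly when $N_0+iN_0$ contains an eigenvector of $A$, whose eigenvalue is then imaginary and nonzero. Conversely, an eigenvector for such an eigenvalue lies in $N+iN$ by (H) and is orthogonal to $\ker A$. This proves the first assertion.

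Give the linear maps $L:N_0\to N_0$ the norm $\sup_{e\ne0}\|Le\|/\|Ae\|$, and let $m$ be the distance from $PA|_{N_0}$ to the symmetric maps. The dual of an operator norm between Euclidean spaces is the trace norm. So the Hahn–Banach theorem and the singular value decomposition give finitely many $e_j,w_j\in N_0$ with
$$\sum\|Ae_j\|^2=\sum\|w_j\|^2\le1,\qquad \sum\langle Ae_j,w_j\rangle=m, \tag{1.6}$$
and $\sum\langle Ye_j,w_j\rangle=0$ for every symmetric $Y$.

Let $\mathbf E,\mathbf W$ be the matrices with columns $e_j,w_j$ in an orthonormal basis. The last condition says $\mathbf E\mathbf W^{\mathsf T}+\mathbf W\mathbf E^{\mathsf T}=0$, that is,
$$(\mathbf E+\mathbf W)(\mathbf E+\mathbf W)^{\mathsf T}=(\mathbf E-\mathbf W)(\mathbf E-\mathbf W)^{\mathsf T}.$$
Hence $\mathbf E+\mathbf W=(\mathbf E-\mathbf W)O$ with $O$ orthogonal. Multiply $\mathbf E$ and $\mathbf W$ on the right by a unitary matrix diagonalizing $O$. This preserves (1.6), and the new complex columns satisfy $e_j+w_j=\zeta_j(e_j-w_j)$ for scalars $\zeta_j$. So $e_j$ and $w_j$ are linearly dependent, and (1.4) yields
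$$m\le c\sum\|Ae_j\|\,\|w_j\|\le c.$$

Choose a symmetric $Y$ at distance $m$ from $PA|_{N_0}$ and put
$$X=YP+(I-P)AP+PA^*(I-P).$$
Then $A-X$ equals $PA-Y$ on $N_0$ and vanishes on $\ker A$, which gives (1.5). □

**Lemma 1.4.** *Assume* (H). *Let $\kappa(1-c^2)>1$, or let $c=0$ and $\kappa=1$. There is $\nu>0$ such that, for all small $\alpha>0$, the equivalent Hilbert norm $|h|_\alpha^2=\|h\|^2+\kappa\alpha\langle Xh,h\rangle$ satisfies*
$$|\Psi y-\Psi y'|_\alpha^2\le|y-y'|_\alpha^2-\nu\|(\Psi y-y)-(\Psi y'-y')\|^2 \tag{1.7}$$
*whenever $\Psi=\Psi_{\alpha,\beta}$ and $\beta/(1-\beta)\ge\kappa$. If every $\beta_n$ satisfies this bound and $(C_1)$, $(C_3)$ hold, then any two orbits stay at bounded distance.*

*Proof.* Put $h=y-y'$, $h+\Delta=\Psi y-\Psi y'$, and $d=d(h,N)$. By Lemma 1.1(iii),
$$\|h+\Delta\|^2\le\|h-\alpha Ah\|^2-\kappa\|\Delta+\alpha Ah\|^2 .$$
Expanding and using (H), we obtain
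$$|h+\Delta|_\alpha^2-|h|_\alpha^2\le-2\alpha\gamma d^2-(\kappa-1)\alpha^2\|Ah\|^2-\kappa(1-\alpha\|X\|)\|\Delta\|^2+2\kappa\alpha\|(A-X)h\|\|\Delta\|.$$
By (1.5), $\|(A-X)h\|\le c\|Ah\|+Md$, where $M=\|A\|+\|A-X\|$. Choose $\theta\in(0,1)$ with $\kappa c^2\le\theta(\kappa-1)$. Then
$$\begin{aligned}
2\kappa\alpha c\|Ah\|\|\Delta\|&\le(\kappa-1)\alpha^2\|Ah\|^2+\kappa\theta\|\Delta\|^2,\\
2\kappa\alpha Md\|\Delta\|&\le2\alpha\gamma d^2+\frac{\alpha\kappa^2M^2}{2\gamma}\|\Delta\|^2 .
\end{aligned}$$
Thus (1.7) holds for small $\alpha$ with $\nu=\kappa(1-\theta)/2$.

For the difference $h_n$ of two orbits and large $n$, it follows that
$$|h_{n+1}|_{\alpha_{n+1}}^2\le\big(1+2\kappa\|X\|\,|\alpha_{n+1}-\alpha_n|\big)|h_n|_{\alpha_n}^2 .$$
The last assertion now follows from $(C_3)$. □

For $p\in C$, put
$$W_\alpha(y,p)=\frac{a(1-b)}{2\alpha}\|y-Ty\|^2+2\langle Gy,y-p\rangle .$$

**Lemma 1.5.** *(i) For $p\in C$ and $a\le\beta\le b$,*
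$$\|\Psi_{\alpha,\beta}y-p\|^2\le\|y-p\|^2-\alpha W_\alpha(y,p)+2\alpha^2\|Gy\|^2. \tag{1.8}$$

*(ii) Assume* (H), *let $z\in S$, and put $Z_z=\{w\in C\cap(z+N):\langle Gz,w-z\rangle=0\}$. If $\{w_k\}$ is bounded and $s_k\to0^+$, then $\liminf W_{s_k}(w_k,z)\ge0$. If also $\limsup W_{s_k}(w_k,z)\le0$, then $d(w_k,Z_z)\to0$. In particular, $S\subset Z_z$, and $S$ is compact if it is bounded.*

*Proof.* (i) For $x=y-\alpha Gy$ we have
$$\|U_\beta x-p\|^2\le\|x-p\|^2-\beta(1-\beta)\|x-Tx\|^2,\qquad \|y-Ty\|^2\le2\|x-Tx\|^2+8\alpha^2\|Gy\|^2.$$
Now use $a(1-b)\le\beta(1-\beta)\le1/4$.

(ii) Consider any subsequence along which $W_{s_k}(w_k,z)$ is bounded above and $w_k\rightharpoonup w$. Then $w_k-Tw_k\to0$, so $w\in C$. We have
$$\tfrac12W_{s_k}(w_k,z)\ge\gamma\,d(w_k-z,N)^2+\langle Gz,w_k-z\rangle,$$
and the last term tends to $\langle Gz,w-z\rangle\ge0$. This proves the first claim. If the upper limit is nonpositive, both terms on the right tend to $0$. Since $\dim N<\infty$, we get $w_k\to w\in Z_z$. Constant sequences in $S$ give $S\subset Z_z$, and $S$ is closed. □

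## 2. Main Results

**Theorem 2.1.** *Suppose that $A$ satisfies* (H) *and has no nonzero imaginary eigenvalue. Let $\{\alpha_n\}\subset(0,1)$ satisfy $(C_5)$, and let $\beta_n=\beta$, where*
$$\frac1{2-c^2}<\beta<1 .$$
*If $S$ is nonempty and bounded, then every sequence generated by* (1.3) *satisfies $d(x_n,S)\to0$. In particular, it converges strongly if* (1.2) *has a unique solution.*

*Proof.* Lemma 1.4 applies with $\kappa=\beta/(1-\beta)$. Write $\Psi_\alpha=\Psi_{\alpha,\beta}$ and fix $z\in S$.

*Step 1: approximate fixed points are close to $S$.* Let $s_k\to0^+$, let $\{w_k\}$ be bounded, and suppose that
$$\Psi_{s_k}w_k-w_k=s_k\big(t_k(w_k-z)+r_k\big),\qquad t_k\ge0,\quad r_k\to0. \tag{2.1}$$
We claim that $d(w_k,S)\to0$. Since $\|\Psi_s w-p\|^2\ge\|w-p\|^2+2\langle\Psi_s w-w,w-p\rangle$, inequality (1.8) gives
$$2t_k\langle w_k-z,w_k-p\rangle+W_{s_k}(w_k,p)\le o(1),\quad\forall p\in C. \tag{2.2}$$
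Taking $p=z$ and using Lemma 1.5, we get $t_k\|w_k-z\|^2\to0$ and $d(w_k,Z_z)\to0$. Thus every subsequence has a further subsequence converging in norm to some $w\in C$. If $w\ne z$, then $t_k\to0$ along it, and (2.2) gives $\langle Gw,w-p\rangle\le0$ for all $p\in C$. In either case $w\in S$.

*Step 2: $\Psi_\alpha$ has a fixed point for small $\alpha$.* Compose $\Psi_\alpha$ with the radial retraction onto the ball $|w-z|_\alpha\le\operatorname{diam}S+1$. By (1.7) and Lemma 1.1(ii), the composition has a fixed point $w_\alpha$. It satisfies $\Psi_\alpha w_\alpha-w_\alpha=\alpha t(w_\alpha-z)$ with $t\ge0$, and $t=0$ if $w_\alpha$ is interior. By Step 1, $d(w_\alpha,S)\to0$ as $\alpha\to0$. Hence, for small $\alpha$, the point $w_\alpha$ is interior and $\Psi_\alpha w_\alpha=w_\alpha$.

*Step 3: bounded orbits approach $S$.* Fix $R,\varepsilon>0$ and put $\eta=\nu\varepsilon/R^2$. For an orbit define
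$$v_n=\frac{y_{n+1}-y_n}{\alpha_n},\qquad \mathcal E_n=|v_n|_{\alpha_n}^2-\eta\alpha_n\langle y_n,v_n\rangle .$$
The $o$-terms below do not depend on the orbit. If $\|y_n\|\le R$, then
$$\mathcal E_n=\|v_n\|^2+o(1)(1+\|v_n\|^2). \tag{2.3}$$
Suppose also that $\|y_{n+1}\|\le R$, and put $\tilde v=(\Psi_{\alpha_n}y_{n+1}-y_{n+1})/\alpha_n$. Applying (1.7) to $y_{n+1}$ and $y_n$ gives
$$|\tilde v|_{\alpha_n}^2\le|v_n|_{\alpha_n}^2-\nu\|\tilde v-v_n\|^2 .$$
Since $U_\beta$ is nonexpansive,
$$\|\alpha_{n+1}v_{n+1}-\alpha_n\tilde v\|\le(\alpha_n-\alpha_{n+1})\|Gy_{n+1}\|.$$
By $(C_5)$, therefore, $\|v_{n+1}-\tilde v\|=o(\alpha_n^2)(1+\|v_n\|)$, and
$$\mathcal E_{n+1}=|\tilde v|_{\alpha_n}^2-\eta\alpha_n\langle y_{n+1},\tilde v\rangle+o(\alpha_n^2)(1+\|v_n\|^2).$$
Now $\langle y_{n+1},\tilde v\rangle=\langle y_n,v_n\rangle+\alpha_n\|v_n\|^2+\langle y_{n+1},\tilde v-v_n\rangle$, while
$$\eta\alpha_nR\|\tilde v-v_n\|-\nu\|\tilde v-v_n\|^2\le\frac{\eta^2\alpha_n^2R^2}{4\nu}=\frac{\eta\varepsilon\alpha_n^2}{4}.$$
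Consequently
$$\mathcal E_{n+1}\le\mathcal E_n-\eta\alpha_n^2\big(\|v_n\|^2-\varepsilon/4\big)+o(\alpha_n^2)(1+\|v_n\|^2).$$
By (2.3), there is $n_1=n_1(R,\varepsilon)$ such that
$$\mathcal E_{n+1}-\varepsilon\le\big(1-\tfrac12\eta\alpha_n^2\big)(\mathcal E_n-\varepsilon)\quad\text{if } n\ge n_1,\ \ \|y_n\|,\|y_{n+1}\|\le R. \tag{2.4}$$
For an orbit bounded by $R$, the divergence of $\sum\alpha_n^2$ gives $\limsup\|v_n\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $v_n\to0$, and Step 1 yields $d(y_n,S)\to0$.

*Step 4: all orbits are bounded.* Take $R=2+\max_{p\in S}\|p\|$. By Step 1 there is $\varepsilon>0$ such that, for large $n$,
$$\|y\|\le R,\quad\|\Psi_{\alpha_n}y-y\|^2\le2\varepsilon\alpha_n^2\quad\Longrightarrow\quad d(y,S)\le1 .$$
Start an orbit at a large index $m$ from $y_m=w_{\alpha_m}$, so that $\|y_m\|\le R$ and $\mathcal E_m=0$.

Suppose that $\|y_n\|\le R$ and $\mathcal E_n\le\varepsilon$. Then (2.3) gives $\|v_n\|^2\le2\varepsilon$. Hence $d(y_n,S)\le1$ and $\|y_{n+1}\|\le R-1+\alpha_n\sqrt{2\varepsilon}\le R$. Now (2.4) gives $\mathcal E_{n+1}\le\varepsilon$. By induction this orbit is bounded, and by Lemma 1.4 so is every orbit. Step 3 finishes the proof. □

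When $c=0$, many more parameters can be used. The theorem of [1] is the case $N=\{0\}$ of part (i) below.

**Theorem 2.2.** *Suppose that* (H) *holds, $AN\perp N$, the parameters are admissible, and $S$ is nonempty and bounded. Then every sequence generated by* (1.3) *satisfies $d(x_n,S)\to0$ in each of the following cases:*

*(i) $AN=\{0\}$;*

*(ii) $\sum\alpha_n^2<\infty$;*

*(iii) $(C_3)$ holds and $\beta_n\ge1/2$ for all $n$.*

*Proof.* Fix $R>0$, and let $m(n)$ be the first index with $\sum_{n\le k<m(n)}\alpha_k\ge1$. Consider orbits with $d(y_n,S)\le R$. For $z\in S$,
$$\|y_{k+1}-z\|\le(1+\alpha_k\|A\|)\|y_k-z\|+\alpha_k\|Gz\|,$$
so these orbits remain in a fixed bounded set for $n\le k\le m(n)$. Lemma 1.5 and the compactness of $S$ then give, uniformly over these orbits,
$$\max_{n\le k\le m(n)}d(y_k,S)\le d(y_n,S)+o(1)\qquad(n\to\infty). \tag{2.5}$$
We claim that for every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$,
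$$\varepsilon\le d(y_n,S)\le R\quad\Longrightarrow\quad d(y_{m(n)},S)\le d(y_n,S)-\delta. \tag{2.6}$$

Otherwise there are indices $n=n_j\to\infty$ and orbits, depending on $j$, with $\varepsilon\le d(y_n,S)\le R$ and $d(y_m,S)\ge d(y_n,S)-o(1)$, where $m=m(n)$. We may assume that points of $S$ nearest to $y_n$ converge to some $z$. Then $\|y_n-z\|\le\|y_m-z\|+o(1)$, so (1.8) gives
$$\sum_{n\le k<m}\alpha_kW_{\alpha_k}(y_k,z)\le o(1).$$
By Lemma 1.5, $W_{\alpha_k}(y_k,z)\ge-o(1)$ uniformly. For large $j$ it is also bounded below by a positive constant whenever $d(y_k,Z_z)$ exceeds a given positive number. Hence
$$\sum_{n\le k<m}\alpha_k\,d(y_k,Z_z)\to0. \tag{2.7}$$
After passing to a subsequence, we can thus choose $l=l_j\in[n,m)$ with $\sum_{l\le k<m}\alpha_k\ge1/2$ and $y_l\to w\in Z_z$.

For every $w'\in Z_z$, the assumption $AN\perp N$ gives
$$\langle Gw',w'-w\rangle=\langle Gz,w'-w\rangle+\langle A(w'-z),w'-w\rangle=0.$$
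Therefore $\langle Gy_k,y_k-w\rangle=O(d(y_k,Z_z))$. By (2.7) and (1.8) with $p=w$, we get $\max_{l\le k\le m}\|y_k-w\|\to0$. Summing (1.8) over $l\le k<m$ for arbitrary $p\in C$ now gives $\langle Gw,w-p\rangle\le0$. So $w\in S$ and $d(y_m,S)\to0$, a contradiction. This proves (2.6).

Suppose that $d(y_n,S)\le R$ at a sufficiently large index $n$. By (2.5) and (2.6) with $\varepsilon=R/2$, the same bound holds at $m(n),m(m(n)),\dots$. Applying (2.5) and (2.6) with arbitrary $\varepsilon$ then shows that $d(y_k,S)\to0$. Thus bounded orbits exist, and each of them approaches $S$.

It remains to show that any two orbits stay at bounded distance. In case (i), $\|Ax\|^2\le\gamma^{-1}\|A\|^2\langle Ax,x\rangle$, so $\|I-\alpha A\|\le1$ for small $\alpha$. In case (ii), use $\|I-\alpha A\|^2\le1+\alpha^2\|A\|^2$. In case (iii), use Lemma 1.4 with $\kappa=1$. □

Next we show that the assumptions on $A$ are necessary.

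**Theorem 2.3.** *Let $A$ be any bounded linear operator. Suppose that some admissible parameters are universal for $A$, even with weak convergence in place of strong convergence. Then* (H) *holds and $A$ has no nonzero imaginary eigenvalue. If these parameters satisfy $\sum\alpha_n^2<\infty$, then also $AN\perp N$.*

*Proof.* First take $u=0$ and $T=P_V$, where $V$ is a line or plane on which $P_VA$ is invertible. Then $S=\{0\}$. Start at a large index $m$ from a unit vector $e\in V$, and write $y_n=v_n+w_n\in V\oplus V^\perp$. We have $v_m=e$, $w_m=0$, and
$$v_{n+1}=v_n-\alpha_nP_VAy_n,\qquad\|w_{n+1}\|\le b\|w_n\|+\alpha_n\|A\|\|y_n\|. \tag{2.8}$$

Suppose that $\langle Ae,e\rangle=-\theta\|A\|<0$ for a unit vector $e$. Take $V=\mathbb Re$ and write $v_n=t_ne$. If $\|w_n\|\le\theta t_n$, then (2.8) gives $t_{n+1}\ge t_n$ and
$$\|w_{n+1}\|\le(b\theta+2\alpha_n\|A\|)t_n\le\theta t_{n+1}.$$
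Thus $t_n\ge1$ for all $n\ge m$, contrary to universality. Hence $A$ is monotone.

If $A$ has a nonzero imaginary eigenvalue, the real and imaginary parts of an eigenvector span an invariant plane $V\subset N$ on which $A$ is invertible. The iterates stay in $V$ and their norms do not decrease, again a contradiction.

Suppose that $\sum\alpha_n^2<\infty$ and $AN\not\perp N$. Choose a plane $V\subset N$ on which the skew map $P_VA$ is nonzero. For large $m$, monotonicity gives $\|y_n\|\le2$ for all $n\ge m$. By (2.8),
$$\sum_{n\ge m}\|w_n\|^2\le\frac{4\|A\|^2}{(1-b)^2}\sum_{n\ge m}\alpha_n^2,\qquad \|v_{n+1}\|^2\ge\|v_n\|^2-4\|A\|\alpha_n\|w_n\|.$$
So $\|v_n\|^2\ge1/2$ for all $n\ge m$ if $m$ is large, which is impossible.

Finally, suppose that (H) fails. Then $A$ is not strongly positive on any closed subspace of finite codimension. Indeed, otherwise the spectral subspace of $A+A^*$ for some interval $[0,\varepsilon]$ would be finite dimensional, which implies (H). Fix a unit vector $e$. We can choose inductively $h_1,h_2,\dots$ with
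$$\|h_j\|=j,\qquad\langle Ah_j,h_j\rangle\le2^{-j},\qquad h_j\perp e,\ Ae,\ A^*e,\ h_i,\ Ah_i\quad(i<j).$$
Put $q_j=h_j-2^{-j}e$ and $u=-(2\|A\|+4)e$. Let $L_k$ consist of the convergent sums $x=\sum_{j\ge k}t_jq_j$ with $t_j\ge0$ and $\sum t_j\le1$. Since $t_j=\langle x,h_j\rangle/j^2$, these sets are closed and convex, and they decrease to $\{0\}$.

Let $(y,\tau)=(q_j,2^{-j})$ with $j>k$, or let $(y,\tau)=(0,0)$. Then
$$\langle Gq_k,y-q_k\rangle=-\langle Ah_k,h_k\rangle+(2^{-k}-\tau)\big(2\|A\|+4-2^{-k}\langle Ae,e\rangle\big)\ge2^{-k}.$$
Hence $\langle Gq_k,x-q_k\rangle>0$ for all $x\in L_k\setminus\{q_k\}$. By monotonicity, $q_k$ is the only solution of (1.2) for $C=L_k$.

For weights $0<\eta_j\le2^{-j}$, the mappings
$$T_k=I-\sum_{j\le k}\eta_j(I-P_{L_j}),\qquad1\le k\le\infty,$$
are nonexpansive, with $F(T_k)=L_k$ for finite $k$ and $F(T_\infty)=\{0\}$. Let $x_n^{k}$ be the iterates for $T_k$ with $x_0^k=0$. Since $\|T_\infty x-T_kx\|\le\|x\|\sum_{j>k}\eta_j$, there are constants $M_n\ge1$, independent of $k$ and of the weights, such that
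$$\|x_n^\infty-x_n^k\|\le M_n\sum_{j>k}\eta_j .$$
Choose the weights successively. Once $\eta_1,\dots,\eta_k$ are fixed, universality gives $x_n^k\rightharpoonup q_k$, so $\|x_{n_k}^k\|>k-1$ for some $n_k$. Require $\eta_j\le2^{-j}/M_{n_k}$ for all $j>k$. Then $\|x_{n_k}^\infty\|>k-2$ for every $k$. The iterates for $T_\infty$ are unbounded although $S=\{0\}$, a contradiction. □

We now examine the bound on $\beta$. Let $c_0\le c$ be the least nonnegative constant for which the inequality in (1.4) holds for all $e=e_1+ie_2$ with $e_1,e_2\in N$ orthonormal.

**Theorem 2.4.** *Suppose that* (H) *holds and $AN\ne\{0\}$. Let $\{\alpha_n\}$ satisfy $(C_5)$, and let $\beta_n=\beta$ with $0<\beta<1/(2-c_0^2)$. Then there is a nonexpansive $T$ with $F(T)=\{0\}$ such that, for $u=0$ and a suitable starting index and point, $\|x_n\|\to\infty$.*

*Proof.* Put $\kappa=\beta/(1-\beta)$, so that $\kappa(1-c_0^2)<1$. For a subspace $V\subset N$, write $K=P_VA|_V$ and $B=(I-P_V)A|_V$. The map $K$ is skew, and $c_0^2$ is the supremum of
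$$\operatorname{tr}K^*K\,/\operatorname{tr}(K^*K+B^*B)$$
over the planes $V\subset N$ with $AV\neq\{0\}$ (or $0$ if there are none). We can therefore choose $V$ so that
$$2\mu:=\frac{\operatorname{tr}\big(K^*K+(1-\kappa)B^*B\big)}{\dim V}>0.$$
Indeed, if $\kappa<1$ take a line with $AV\ne\{0\}$, and if $\kappa\ge1$ take a plane on which the above ratio exceeds $1-1/\kappa$. In the second case $K$ is invertible.

Let $E=\frac12((1-\kappa)B^*B-\mu I)$, and let $E_0$ be its traceless part. Put $D=0$ for a line and $D=E_0K^{-1}$ for a plane. Then $D$ is symmetric, because $E_0$ and $K$ anticommute. Since $K^*K$ is scalar, $K^*K+2E-2DK=\mu I$.

For large $n_0$, choose $y_{n_0}\in V\setminus\{0\}$ and define
$$y_{n+1}=(I-\alpha_nK+\alpha_n^2E)y_n,\qquad [y]_n^2=\|y\|^2+\alpha_n\langle Dy,y\rangle .$$
Expansion and $(C_5)$ give
$$[y_{n+1}]_{n+1}^2=\big(1+\mu\alpha_n^2+O(\alpha_n^3)\big)[y_n]_n^2.$$
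Fix a small $\varepsilon\in(0,1)$. For $n>m\ge n_0$, put $s=\frac\mu6\sum_{m\le k<n}\alpha_k^2$. If $n_0$ is large, then
$$[y_n]_n\ge e^{2s}[y_m]_m,\qquad[y_m]_n\le e^{s}[y_m]_m,\qquad1\le\alpha_m^2/\alpha_n^2\le e^{\varepsilon s}. \tag{2.9}$$
In particular, $\|y_n\|\to\infty$ and $\inf_n\alpha_n^2\|y_n\|>0$.

Set
$$p=y_n-y_m,\qquad q=\alpha_ny_n-\alpha_my_m,\qquad r=\alpha_n^2y_n-\alpha_m^2y_m.$$
By (2.9), $\|p\|\ge\frac12(e^s-1)\|y_m\|$. Since $e^{\varepsilon s}-1\le\varepsilon(e^s-1)$, it follows that
$$\|q-\alpha_np\|\le2\varepsilon\alpha_n\|p\|,\qquad\|r-\alpha_n^2p\|\le2\varepsilon\alpha_n^2\|p\|. \tag{2.10}$$

Define $x_{n+1}=y_n-\alpha_nAy_n$ and
$$t_{n+1}=x_{n+1}+(1+\kappa)(\alpha_nBy_n+\alpha_n^2Ey_n),$$
so that $y_{n+1}=\beta x_{n+1}+(1-\beta)t_{n+1}$. By orthogonality and (2.10),
$$\begin{aligned}
\frac{\|t_{n+1}-t_{m+1}\|^2-\|x_{n+1}-x_{m+1}\|^2}{1+\kappa}
&=(\kappa-1)\|Bq\|^2+2\langle Er,p-Kq\rangle+(1+\kappa)\|Er\|^2\\
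&=\big(-\mu+O(\varepsilon+\alpha_n)\big)\alpha_n^2\|p\|^2\le-\tfrac\mu2\alpha_n^2\|p\|^2,
\end{aligned}$$
provided that $\varepsilon$ is small and $n_0$ is large. The same calculation with $y_m$ replaced by $0$, together with $\|x_{n+1}\|\le2\|y_n\|$, gives
$$\|x_{n+1}\|-\|t_{n+1}\|\ge\tfrac\mu8\alpha_n^2\|y_n\|\ge\rho$$
for some $\rho>0$ independent of $n$.

The mapping that sends each $x_{n+1}$ to $t_{n+1}$ and the ball $\|x\|<\rho$ to $0$ is therefore nonexpansive. Extend it to $T:H\to H$ by Lemma 1.2. The convex set $F(T)$ meets that ball only at $0$, so $F(T)=\{0\}$. The sequence $\{x_n\}_{n>n_0}$ satisfies (1.3), and $\|x_n\|\to\infty$. □

The four theorems together give the classification.

**Corollary 2.5.** *Let $A$ be a bounded linear operator on $H$.*

*(i) All admissible parameters are universal for $A$ if and only if* (H) *holds and $AN=\{0\}$.*

*(ii) Some admissible parameters with $\sum\alpha_n^2<\infty$ are universal for $A$ if and only if* (H) *holds and $AN\perp N$. In that case all such parameters are universal.*

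*(iii) Some admissible parameters are universal for $A$ if and only if* (H) *holds and $A$ has no nonzero imaginary eigenvalue.*

*For self-adjoint $A$, each of the three conditions says that $A$ is positive semidefinite with closed range and finite-dimensional kernel.*

*Remark 2.6.* Assume (H), $AN\neq\{0\}$, $c<1$, and $(C_5)$, and let $\beta\in(0,1)$ be constant.

If $c=0$, Theorems 2.2 and 2.4 show that the parameters are universal exactly when $\beta\ge1/2$. This covers the Lagrangian operators $\begin{pmatrix}Q&L^*\\-L&0\end{pmatrix}$ on $H\times\mathbb R^m$ with $Q$ strongly positive and $L\ne0$.

Suppose next that $H$ is a complex Hilbert space regarded as real and that $A$ is complex linear. The complexification is the orthogonal sum of the two eigenspaces of the complex structure, and both reduce $A$. The real and imaginary parts of a vector in either eigenspace are orthogonal and of equal length. The Cauchy–Schwarz inequality therefore gives $c=c_0$, so $1/(2-c^2)$ is the exact threshold. For $A=\begin{pmatrix}1&1\\-1&i\omega\end{pmatrix}$ on $\mathbb C^2$ with $\omega\in\mathbb R$, it equals $(1+\omega^2)/(2+\omega^2)$, so every value in $[1/2,1)$ occurs.

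When $c>0$, our results do not decide the values $1/(2-c_0^2)\le\beta\le1/(2-c^2)$. For complex linear $A$ this is a single value. Corollary 2.5 does not depend on these cases.
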